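# Large homogeneous excitatory–inhibitory circuits with the algebraic sigmoid can approximate any smooth flow, up to a torus rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fully connected firing-rate network of Fasoli, Cattani and Panzeri. It has one excitatory and one inhibitory population of identical neurons, four synaptic weights, no self-connections, and the algebraic sigmoid as activation function. Its mean-field equations are planar. We prove that the network itself can approximate any smooth flow on a closed manifold, in the following sense. For every sufficiently large inhibitory population, and at least two excitatory neurons, one can choose the four weights, the two input currents and the excitatory time constant so that the network has an attracting invariant manifold. On this manifold, after a nearly uniform change of time, the vector field is $C^1$-close to the product of the given field with a rigid rotation of a torus. In particular, the model has attractors with arbitrarily many positive Lyapunov exponents. The construction requires strong coupling and fine tuning, and we give no explicit bound on the size of the network.

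## Author Summary

Neural-mass models replace each population of identical neurons with one variable. With two populations this leaves a planar system, which cannot be chaotic. We show that the underlying network obeys no such limit if it is large, strongly coupled and suitably tuned. A fast rhythm allows the inhibitory neurons to split into many stable groups, and the sizes of these groups act as adjustable parameters. They do the job that individually tuned synapses do in the usual approximation theorems for neural networks.

## 1 Introduction

How much of the behavior of a neural circuit is lost when each population is replaced by its average? Fasoli, Cattani and Panzeri [1] examined this question for two fully connected populations of identical rate neurons. The mean-field description is a planar system of Wilson–Cowan type [2]. They found that strong inhibition breaks the permutation symmetry of the finite network, and creates equilibria and oscillations that the planar system does not have. They also suggested that further splitting of the inhibitory population might lead to chaos. This raises the question of whether there is any limit to the complexity that symmetry breaking can produce.

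Later work has described states with few clusters of synchronized neurons. Barreiro, Kutz and Shlizerman [3] and Parker and Barreiro [4] studied equilibria and limit cycles of a balanced version of the network with the activation function $\tanh$. Cluster dynamics of general globally coupled scalar units is treated in [5, 6].

Recurrent networks with freely chosen connectivity are known to approximate arbitrary dynamics, both on finite time intervals [7] and on attracting invariant manifolds [8, 9]. In those results the target is written into the synaptic matrix, and the number of independent weights grows with its complexity. The network of [1] has four weights, whatever its size.

Here we prove that four weights are enough. Keeping the activation function of [1], we show that a sufficiently large and strongly coupled network realizes any smooth flow on a closed manifold. The realization is attracting in the full phase space, and it holds up to a small $C^1$ error, a change of time, and additional rotating phases. The target is encoded in the sizes of the clusters, which are selected by the initial condition. We are not aware of an earlier proof of even one chaotic attractor in this model.

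Several ideas in the proof come from elsewhere. Kaneko used cluster sizes as bifurcation parameters in globally coupled maps [10]. Flattening a nonlinearity by a fast oscillation is known in control theory as dither [11]. Realization of vector fields through pole placement goes back to Fiedler and Poláčik [12], and there are related normal-form constructions for scalar delay equations [13, 14]. The rescaling of nilpotent singularities that we use is that of [15, 16]. The main new steps are a closed equation for the distances between clusters, and a choice of cluster sizes that gives this equation nilpotent equilibria of every order while each cluster remains stable against splitting.

Sec. 2 defines the model and the notion of realization. Sec. 3 states the theorem and explains the mechanism (SubSec. 3.1). It then introduces the equations for the distances (3.2), studies their bifurcations (3.3, 3.4), returns to the network (3.5), and compares the result with mean-field theory (3.6). Sec. 4 discusses its scope. Two longer proofs are given in full in the Supplementary Materials.

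## 2 Materials and Methods

The network has $N_E\ge2$ excitatory and $N_I$ inhibitory neurons, with $N=N_E+N_I$. The potential of neuron $i$ in population $\alpha\in\{E,I\}$ satisfies

$$
\dot V_i=-\frac{V_i}{\tau_\alpha}+\frac1{N-1}\sum_{\beta\in\{E,I\}}J_{\alpha\beta}\sum_{j\in\beta,\ j\ne i}\mathscr A_\beta(V_j)+I_\alpha, \tag{1}
$$

where $J_{EE},J_{IE}>0$ and $J_{EI},J_{II}<0$. The activation functions are

$$
\mathscr A_\beta(V)=\nu_\beta^{\max}A\Big(\tfrac{\Lambda_\beta}{2}(V-V_\beta^T)\Big),\qquad A(y)=\frac12\Big(1+\frac y{\sqrt{1+y^2}}\Big).
$$

The constants $\nu^{\max}_\beta,\Lambda_\beta,\tau_I>0$ and $V^T_\beta$ are arbitrary and stay fixed. For $\sigma>0$ we write

$$
A_\sigma(y)=A(y/\sigma),\qquad K_\sigma(y)=A_\sigma'(y)=\frac{\sigma^2}{2(\sigma^2+y^2)^{3/2}},\qquad B_\sigma(y)=\frac{y+\sqrt{y^2+\sigma^2}}2,
$$

so that $B_\sigma'=A_\sigma$. Given any widths $\delta,\sigma>0$, we measure time in units of $\tau_I$ and make an affine change of the potentials. Eq. (1) becomes

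$$
\begin{aligned}
\dot x_i&=-\kappa x_i+a_{EE}\sum_{j\ne i}A_\delta(x_j)-a_{EI}\sum_jA_\sigma(y_j)+b_E,\\
\dot y_i&=-y_i+a_{IE}\sum_jA_\delta(x_j)-a_{II}\sum_{j\ne i}A_\sigma(y_j)+b_I .
\end{aligned}\tag{2}
$$

Every choice of positive $\kappa,a_{\alpha\beta}$ and real $b_E,b_I$ comes from admissible values of $\tau_E,J_{\alpha\beta},I_E,I_I$.

A closed invariant $C^1$ submanifold $\mathcal N$ of a flow $\varphi^t$ is *normally attracting* if the following holds for some $t>0$ at every point of $\mathcal N$. The map induced by $D\varphi^t$ on the normal space has norm smaller than $1$, and smaller than the least singular value of $D\varphi^t$ on the tangent space.

We use the classical persistence theorem [17, 18]. It says that every diffeomorphism $C^1$-close to $\varphi^t$ has a normally attracting invariant manifold $C^1$-close to $\mathcal N$. This manifold attracts a fixed neighborhood of $\mathcal N$ and is the largest invariant set in it. Hence it is invariant under the whole flow when the diffeomorphism is a time-$t$ map.

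From now on, $X$ is a smooth vector field on a closed Riemannian manifold $\mathcal M$, and $0<\varepsilon<1$. We write $\mathbb T=\mathbb R/\mathbb Z$.

**Definition.** A smooth vector field $\mathbf F$ *realizes* $X$ (with error $\varepsilon$) if there are

- a normally attracting invariant manifold $\mathcal N$ of $\mathbf F$,
- an integer $r\ge0$ and a constant vector $\omega\in\mathbb R^r$,
- a smooth map $\pi$, defined near $\mathcal N$, which restricts to a $C^1$ diffeomorphism $\mathcal N\to\mathcal M\times\mathbb T^r$,

such that $\|\pi_*(\mathbf F|_{\mathcal N})-(X,\omega)\|_{C^1}<\varepsilon$.

Derivatives are measured in the operator norm of the product metric. Realization is unaffected by smooth changes of coordinates. By the persistence theorem it is an open condition on $\mathbf F$ in the $C^1$ topology. It also survives the addition of fast variables. Below, a matrix or a polynomial is called Hurwitz if all its eigenvalues or roots have negative real part.

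**Lemma 1.** *Let $f$ be a vector field on an open ball $\mathcal B$ that realizes $X$, and let $r'\ge0$. There is $\varepsilon_1>0$ with the following property. Let $L(q)$ be a smooth family of Hurwitz matrices and let $\omega'\in\mathbb R^{r'}$. On $\mathcal B\times\mathbb T^{r'}\times\{|v|<1\}$ consider smooth systems*

$$
\dot q=f(q)+f_\nu,\qquad \dot\vartheta=\nu\omega'+g_\nu,\qquad \dot v=\nu\,\big(L(q)v+k_\nu\big),
$$

*where $\|f_\nu\|_{C^1},\|g_\nu\|_{C^1}\le\varepsilon_1$ and $\|k_\nu\|_{C^1}\to0$ as $\nu\to\infty$. For large $\nu$ these systems realize $X$.*

*Proof.* Choose a smaller ball that contains the invariant manifold of $f$. Outside it, cut off $f,f_\nu,g_\nu,k_\nu$ and deform $L$ to a constant through its own values. Then $q$ can be taken to range over a torus.

In the time $\nu t$, the system tends in $C^1$ to $(0,\omega',L(q)v)$, for which $\{v=0\}$ is normally attracting. So there is an invariant graph $v=v_\nu(q,\vartheta)$, with $v_\nu\to0$ in $C^1$. In the original time it attracts at a rate of order $\nu$.

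On this graph, over the smaller ball, the field is within $O(\varepsilon_1)$ of $(f,\nu\omega')$ in $C^1$. The latter field realizes $X$, with $r'$ more angles. Its time-$t$ map is the product of that of $f$ with a rotation. Rotations form a compact set, so persistence holds with a tolerance independent of $\nu\omega'$. The expansion and contraction rates inside the graph stay bounded, so the resulting manifold is normally attracting in the whole space. ∎

## 3 Results

**Theorem.** *Let $X$ be a smooth vector field on a closed manifold $\mathcal M$, and let $0<\varepsilon<1$. There are integers $n\ge\dim\mathcal M$ and $N_0$ such that the following holds for all $N_I\ge N_0$ and $N_E\ge2$. One can choose $J_{EE},J_{IE}>0$, $J_{EI},J_{II}<0$, $I_E$, $I_I$ and $\tau_E>0$ so that the vector field $\mathbf F$ of Eq. (1) has these properties:*

1. *There are a constant $b_0>0$ and a smooth function $b$ on an open subset of $\mathbb R^N$, with $|b/b_0-1|<\varepsilon$, such that $b\mathbf F$ realizes $X$ with error $\varepsilon$.*
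2. *On the corresponding attracting manifold the excitatory neurons are synchronized, and the inhibitory neurons form exactly $n+1$ clusters.*

*The strength $J_{II}/(N-1)$ of a synapse between inhibitory neurons does not depend on $N_E$ or $N_I$.*

The ratio $N_E=4N_I$ used in [1] is allowed. By openness, property 1 survives small changes of all the parameters, including changes that make the neurons non-identical.

**Corollary.** *Let $p\ge1$. For all sufficiently large $N_I$, all $N_E\ge2$ and suitable parameters, Eq. (1) has an attracting invariant manifold on which every ergodic invariant probability measure has at least $p$ positive Lyapunov exponents.*

### 3.1 Intuitive interpretation of the construction

The excitatory neurons always synchronize (see also [3]), because

$$
\tfrac{d}{dt}(x_i-x_j)=-\kappa(x_i-x_j)-a_{EE}\big(A_\delta(x_i)-A_\delta(x_j)\big).
$$

The inhibitory neurons all obey one scalar equation, $\dot y=-y+a_{II}A_\sigma(y)+u(t)$, with a common input $u$. If $a_{II}\max K_\sigma<1$ they synchronize too. Moreover, $-y+a_{II}A_\sigma(y)$ has at most two critical points, so an equilibrium has at most three distinct inhibitory potentials. In particular, the equilibria with four potentials considered in [1, SubSec. 3.4] do not exist. States with many clusters must be sought among the non-stationary solutions.

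We therefore let the two populations generate a fast rhythm, in which the mean inhibitory potential is almost a triangular wave. A steep sigmoid averaged over such a wave is almost linear. For one value of $a_{II}$ this linear term cancels the leak, and the differences between inhibitory potentials are almost conserved. Small corrections then govern their slow evolution.

### 3.2 Equations for the distances between clusters

Fix masses $w_1,\dots,w_{n+1}>0$ with sum $W$. The numbers $m_j=w_j/W$ will be the fractions of inhibitory neurons in the clusters. We write the potential of cluster $j$ as $\phi-\ell z_j$, where $\ell$ is small and

$$
z_1<\dots<z_{n+1},\qquad \sum_jw_jz_j=0 .
$$

The $z_j$ are linear functions of the *gaps* $h_j=z_{j+1}-z_j$, $j=1,\dots,n$.

Let $\Theta$ be the step function with $\Theta(0)=\frac12$. For $a_0\in\mathbb R$ and $\Gamma>0$ put

$$
R(\zeta)=a_0+\sum_iw_i\Theta(\zeta-z_i)+\sum_iw_i(\zeta-z_i)_+-(W+1)\zeta-\frac\Gamma2\sum_iw_iz_i^2 .\tag{3}
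$$

The *gap equations* are

$$
\dot h_j=f_j(h):=\int_{z_j}^{z_{j+1}}R(\zeta)\,d\zeta,\qquad j=1,\dots,n. \tag{4}
$$

They arise from the planar system

$$
\phi'=g(x)-\eta S(\phi),\qquad x'=\Delta F(x)-S(\phi), \tag{5}
$$

where

$$
S(\phi)=\sum_jm_jA_\sigma(\phi-\ell z_j),\qquad g=3A_\delta-2,\qquad F(x)=1-x+\tfrac53A_\delta(x),
$$

and

$$
\eta=2W\ell^5,\qquad \delta=2\sqrt W\,\ell^2,\qquad \sigma=4\sqrt{W+1}\,\ell^2,\qquad \Delta=\tfrac{16\ln2}{9}\,\Gamma W\ell^3 .\tag{6}
$$

**Proposition 2.** *Fix $w,\Gamma,a_0$ and a compact ball $\mathcal B\subset(0,\infty)^n$. For small $\ell$ and $h\in\mathcal B$, Eq. (5) has a hyperbolic attracting limit cycle $(\phi(t),x(t))$, which depends smoothly on $h$. Let $T$ be its period. There are positive constants $a_{II}$ and $T_\ell$, depending on $\ell$ but not on $h$, for which the function*

$$
R_\ell(\zeta)=\frac1{\ell^5T_\ell}\int_0^T\big[a_{II}K_\sigma(\phi(t)-\ell\zeta)-1\big]\,dt
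$$

*satisfies, as $\ell\to0$,*

$$
f_j^\ell:=\int_{z_j}^{z_{j+1}}R_\ell\,d\zeta\ \to\ f_j\quad\text{in }C^1(\mathcal B).
$$

*Moreover, $R_\ell(z_j)\to R(z_j)$ and $T/T_\ell\to1$ uniformly on $\mathcal B$.*

The proof is in Sec. S1. The four non-constant terms of Eq. (3) have separate origins. The steps come from the direct effect of inhibition on the speed of the wave. The next two terms come from the tails of the excitatory and of the inhibitory sigmoid, respectively. The last one reflects a lengthening of the period when the clusters spread apart. The sign of $R(z_j)$ will decide whether cluster $j$ is stable against splitting.

### 3.3 Local bifurcations of arbitrary codimension

Put $p_j=1+\sum_{i>j}w_i$ for $0\le j\le n+1$. On $(z_j,z_{j+1})$ the function $R$ is affine with slope $-p_j$. Hence

$$
f_j=h_j\Big(\theta(h)+\sum_{i\le j}w_i-\sum_{i<j}p_ih_i-\tfrac12p_jh_j\Big),\qquad 
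\theta=R(z_1^-)=a_0-p_0z_1-\frac\Gamma2\sum_iw_iz_i^2. \tag{7}
$$

**Proposition 3.** *For every $n\ge2$ there is a continuous family of gap equations, indexed by a compact box, with equilibria $h^*\in(0,\infty)^n$ that depend continuously on the index, such that:*

1. *$R(z_j)<0$ at $h^*$, for $j=1,\dots,n+1$;*
2. *every real monic polynomial of degree $n$ sufficiently close to $s^n$ is the characteristic polynomial of the Jacobian matrix at $h^*$, for some member of the family.*

*Proof.* **Equilibria.** Given $H_0>H_1>\dots>H_{n+1}>0$, define

$$
w_j=H_{j-1}+H_j,\qquad h_j^*=\frac{2H_j}{p_j},\qquad D_i=\sum_{l=i}^{n+1}\frac{2H_l}{p_l},\qquad C_j=\frac1{p_j}\sum_{i>j}w_iD_i,\qquad \Gamma=\frac1{C_0}.
$$

Choose $a_0$ so that $\theta(h^*)=-H_0$. The function $R$ jumps by $w_j$ at $z_j$ and falls by $2H_j$ across gap $j$. Therefore $R(z_j^-)=-H_{j-1}$ and $R(z_j^+)=H_j$. It follows that $h^*$ is an equilibrium, and that $R(z_j)=(H_j-H_{j-1})/2<0$.

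**The characteristic polynomial.** Differentiating Eq. (7) gives

$$
\frac{\partial\theta}{\partial h_j}=\sum_{i>j}w_i\Big(\frac{p_0}W-\Gamma z_i\Big).
$$

At $h^*$ we have $z_i=p_0C_0/W-D_i$. So this derivative equals $p_jc_j$, where $c_j=C_j/C_0$. In the variables $\xi_j=p_j(h_j-h_j^*)$ the linearized system is

$$
\dot\xi_j=-H_j\xi_j+2H_j\Big(\sum_ic_i\xi_i-\sum_{i<j}\xi_i\Big).
$$

This is a rank-one perturbation of a triangular system. For a solution proportional to $e^{st}$, the bracket is multiplied by $(s-H_j)/(s+H_j)$ when $j$ increases by one. The characteristic polynomial is thus

$$
\chi(s)=\prod_{i}(s+H_i)-\sum_{j}2H_jc_j\prod_{i<j}(s-H_i)\prod_{i>j}(s+H_i),
$$

with all indices running from $1$ to $n$. At $s=-H_l$ only the terms with $j\ge l$ survive, and

$$
\Xi_l:=\frac{\chi(-H_l)}{(-H_l)^n}=\sum_{j\ge l}2c_j\frac{H_j}{H_l}\prod_{i<j}\Big(1+\frac{H_i}{H_l}\Big)\prod_{i>j}\Big(1-\frac{H_i}{H_l}\Big). \tag{8}
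$$

Note that $\chi=s^n$ if and only if $\Xi_1=\dots=\Xi_n=1$.

**A hierarchy of cluster sizes.** For $u\in[2,4]\times[\frac14,5]^{n-1}$ and small $\mu>0$, set

$$
H_0=\frac2\mu,\qquad H_1=\frac1\mu,\qquad H_2=u_1,\qquad H_{l+1}=\frac{u_lH_l^{\,l-2}}{H_1\cdots H_{l-1}}\quad(2\le l\le n).
$$

Then $H_3=u_2\mu$, and for $l\ge3$

$$
\frac{H_{l+1}}{H_l}=\frac{u_l}{H_1H_2}\prod_{i=3}^{l-1}\frac{H_l}{H_i}.
$$

By induction, $H_{l+1}/H_l=O(\mu)$ for every $l\ge1$. All the limits below are taken as $\mu\to0$ and are uniform in $u$.

We have $p_0\sim4/\mu$, $p_1\sim1/\mu$, $p_2\to1+u_1$, and $p_l\to1$ for $l\ge3$. Put $d=2u_1/(1+u_1)$. Then $D_1\to2+d$, $D_2\to d$, and $D_l\sim2H_l$ for $l\ge3$. Consequently

$$
C_0\to d+\tfrac32,\qquad C_1\to d,\qquad C_l\sim\frac{2H_lH_{l+1}}{p_l}\quad(2\le l\le n).
$$

The term $j=l$ dominates Eq. (8), so $\Xi_l\sim2c_lH_1\cdots H_{l-1}/H_l^{\,l-1}$. This gives

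$$
\Xi_1\to\frac{8u_1}{7u_1+3},\qquad \Xi_l\sim\frac{4u_l}{C_0p_l}\quad(l\ge2).
$$

For $l\ge2$ and small $\mu$ we have $2<C_0p_l<16$. So we can fix $\mu$ such that, for each $l=1,\dots,n$, we have $\Xi_l<1$ on the lower $u_l$-face of the box and $\Xi_l>1$ on the upper one.

Let $Q$ be monic and close to $s^n$. The functions $\Xi_l-Q(-H_l)/(-H_l)^n$ then have opposite signs on opposite faces. By the Poincaré–Miranda theorem they have a common zero. At this zero the monic polynomials $\chi$ and $Q$ agree at $n$ distinct points, so they are equal. ∎

### 3.4 Dynamics near the degenerate equilibria

Near these equilibria the gap equations reduce to a scalar equation of order $n$, which we regard as a vector field on $\mathbb R^n$. The following auxiliary statement is proved in Sec. S2.

**Proposition 4.** *There is a real monic polynomial $Q$, of degree $n\ge2$, such that a positive constant multiple of the vector field of*

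$$
Q(d/dt)\,y=y^2 \tag{9}
$$

*realizes $X$.*

**Proposition 5.** *There are $\gamma>0$ and a compact ball $\mathcal B\subset(0,\infty)^n$ with the following property. For arbitrarily large $c$, there are gap equations such that $cf$ realizes $X$ in the interior of $\mathcal B$, and $R(z_j)\le-\gamma$ on $\mathcal B$ for all $j$.*

*Proof.* Take $Q$ from Proposition 4. For small $\lambda>0$, Proposition 3 gives gap equations whose Jacobian matrix $\mathcal J_\lambda$ at $h^*_\lambda$ has characteristic polynomial $\lambda^nQ(s/\lambda)$. Along a sequence $\lambda\to0$ these converge to a member of the family with equilibrium $h^*$ and nilpotent Jacobian matrix $\mathcal J$. By continuity, the bound on $R(z_j)$ holds on a fixed ball around $h^*$.

We first check that the limit has a nondegenerate quadratic term. By Eq. (7),

$$
\mathcal J=\operatorname{diag}(h^*)\,(\mathbf 1\,D\theta-\mathsf T),
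$$

where $\mathbf 1$ is the all-ones vector and $\mathsf T$ is an invertible triangular matrix. Hence $\ker\mathcal J$ is spanned by $e=\mathsf T^{-1}\mathbf 1$, and $\mathcal J$ is a single Jordan block.

The brackets in Eq. (7) vanish at $h^*$, and so do their derivatives along $e$. Thus

$$
D^2f(e,e)=D^2\theta(e,e)\,\operatorname{diag}(h^*)\mathbf 1 .
$$

Here $D^2\theta(e,e)<0$, because $\Gamma>0$. This vector is not in the range of $\mathcal J$. Indeed, $(\mathbf 1D\theta-\mathsf T)v=\mathbf 1$ would force $v$ to be a multiple of $e$, and then the left side would vanish.

Choose a linear form $\psi$ with $\psi(e)=1$. The kernel of $\psi\mathcal J^{n-1}$ is the range of $\mathcal J$, so

$$
\beta:=\tfrac12\,\psi\mathcal J^{n-1}D^2f(e,e)\ne0 .
$$

The forms $\psi\mathcal J_\lambda^j$, $0\le j<n$, are independent for small $\lambda$, including $\lambda=0$. As in [15, 16], use the time $\lambda t$ and the coordinates

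$$
y_j=\lambda^{-n-j}\,\psi\mathcal J_\lambda^j(h-h^*_\lambda).
$$

Write $Q=s^n+\sum_{j<n}q_js^j$. By Taylor's formula and the Cayley–Hamilton theorem,

$$
y_j'=y_{j+1}+O(\lambda)\quad(j<n-1),\qquad y_{n-1}'=-\sum_jq_jy_j+\beta y_0^2+o(1),
$$

with errors small in $C^1$ on compact sets. After multiplying the coordinates by $\beta$, the limit is Eq. (9). By openness, $cf$ realizes $X$ with $c$ proportional to $1/\lambda$. The invariant manifold shrinks to $h^*$, so it eventually lies in the interior of $\mathcal B$. ∎

### 3.5 The finite network

*Proof of the Theorem.* Take gap equations from Proposition 5 with $c\gamma>4(\|X\|_{C^1}+1)$. Since $\mathcal M$ embeds in $\mathbb R^n$, we have $n\ge\dim\mathcal M$. By Proposition 2, fix $\ell$ so small that $cf^\ell$ realizes $X$, and that on $\mathcal B$

$$
R_\ell(z_j)\le-\gamma/2,\qquad |T/T_\ell-1|<\varepsilon/2 .
$$

This fixes $\delta,\sigma,\eta,\Delta$ and $a_{II}$, and hence $J_{II}/(N-1)$. It remains to let $N_I\to\infty$.

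**Choice of the parameters.** Divide the inhibitory neurons into $n+1$ groups whose fractions tend to $m_j$. We use the actual fractions in $S$ and in the centering of $z$. The hyperbolic cycle depends smoothly on them, so this causes only errors that tend to zero with all derivatives. Put $\Omega=a_{II}(N_I-1)/\eta$ and

$$
\kappa=b_E=\Omega\Delta,\qquad a_{EE}=\frac{5\Omega\Delta}{3(N_E-1)},\qquad a_{EI}=\frac\Omega{N_I},\qquad a_{IE}=\frac{3\Omega}{N_E},\qquad b_I=-2\Omega .
$$

Consider the invariant subspace on which all excitatory potentials equal $x$ and group $j$ has potential $\phi-\ell z_j$. On it, Eq. (2) is exactly

$$
\dot\phi=\Omega(g-\eta S)-\phi,\qquad \dot x=\Omega(\Delta F-S),\qquad 
\dot h_j=\int_{z_j}^{z_{j+1}}\big[a_{II}K_\sigma(\phi-\ell\zeta)-1\big]d\zeta . \tag{10}
$$

**Averaging.** Near the cycle of Eq. (5) choose Floquet coordinates $(\vartheta,v)\in\mathbb T\times\mathbb R$, smooth in $h$. In them the cycle is $v=0$, we have $\vartheta'=1/T$ on the cycle, and $dv/d\vartheta=L(h)v+O(v^2)$ with $L(h)<0$. With $\vartheta$ as time, Eq. (10) takes the form

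$$
\frac{dh}{d\vartheta}=\frac1\Omega\Big(\Phi(h,\vartheta)+O(v)+O(\Omega^{-1})\Big),\qquad 
\frac{dv}{d\vartheta}=L(h)v+O(v^2)+O(\Omega^{-1}),
$$

with smooth remainders. By the definition of $R_\ell$, the mean of $\Phi$ over $\vartheta$ is $\bar\Phi=\ell^5T_\ell f^\ell+o(1)$.

Replace $h$ by $h-\Omega^{-1}\int_0^\vartheta(\Phi-\bar\Phi)$, replace $v$ by $\Omega^{1/2}v$, and use the time $\vartheta/\nu$, where $\nu=c\Omega/(\ell^5T_\ell)$. The system now has the form of Lemma 1, with slow field $cf^\ell$ and errors tending to zero in $C^1$. So it realizes $X$ for large $N_I$.

The change of time multiplies the vector field by

$$
b=\nu/\dot\vartheta=c\,\ell^{-5}\,(T/T_\ell)\,(1+o(1)).
$$

This is within a factor $1\pm\varepsilon$ of a constant.

**Stability against splitting.** Extend $b$ and $\pi$ off the subspace by first averaging the potentials within each group. The perturbations with zero sum on every group form an invariant complement for the linearized flow.

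On the excitatory part of this complement the growth rate is $-\kappa-a_{EE}K_\delta(x)\le-\Omega\Delta$. On group $j$ it is $a_{II}K_\sigma(\phi-\ell z_j)-1$. The integral of the latter over one turn of $\vartheta$ is

$$
\Omega^{-1}\ell^5T_\ell\big(R_\ell(z_j)+o(1)\big)=\nu^{-1}c\,\big(R_\ell(z_j)+o(1)\big).
$$

One turn lasts $1/\nu$ in the new time. So for large $N_I$ all these perturbations decay at a rate of at least $c\gamma/4$. Tangent vectors to the invariant manifold shrink at a rate of at most $\|X\|_{C^1}+1$, which is smaller. The manifold is therefore normally attracting in $\mathbb R^N$. All the gaps are positive on it, so there are exactly $n+1$ clusters. None of the conditions on $N_I$ depends on $N_E$. ∎

*Proof of the Corollary.* Let $X$ be the suspension of a hyperbolic toral automorphism with a $p$-dimensional unstable space. After a fixed time, the linearized flow of $(X,\omega)$ maps a cone field around the unstable bundle strictly into itself, and expands the vectors in it. The constants do not depend on $r$ or $\omega$. Both properties persist when $\varepsilon$ is small, and they give $p$ positive exponents for every ergodic measure. Since $\mathbf F$ does not vanish on the manifold, the change of time preserves the signs of the exponents. ∎

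### 3.6 Comparison with the mean-field theory

The mean-field equations of [1] identify all the neurons of a population, so they have no gap variables. In our regime they can describe the fast rhythm, but they omit the variables that carry $X$.

This is consistent with the usual thermodynamic limit. There $J_{II}$ is fixed as $N\to\infty$, so $a_{II}\to0$ and the inhibitory neurons synchronize. In the Theorem $a_{II}$ stays fixed. The network is large, but the absence of a single self-connection still affects each neuron. This is the effect that produces the branching points of [1].

## 4 Discussion

For the algebraic sigmoid, two homogeneous populations put no bound on the complexity of the attractors of a rate network. With enough inhibitory neurons, seven parameters and a choice of cluster sizes produce any smooth flow on a closed manifold, up to a small error, a change of time and a torus factor. Taking $\mathcal M$ disconnected places finitely many prescribed flows in the same network. Two is the smallest possible number of populations: one population has a symmetric connectivity matrix, and hence a Lyapunov function [19].

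The result is an existence theorem. The construction involves a long hierarchy of small parameters, and the target appears as a slow, small modulation of a fast rhythm. The quantities $1/\tau_E$ and $|I_I|$ grow in proportion to $N_I$. We control only a neighborhood of the attracting manifold. We make no claim about physiological parameter values, or about the ten-neuron circuit simulated in [1].

The proof also uses the power-law tails of the algebraic sigmoid, which produce the term $-(W+1)\zeta$ in Eq. (3). We do not know whether the Theorem holds for the logistic function. Nor do we know how many neurons are needed for a given number of positive Lyapunov exponents.

## Supplementary Materials

### S1 Proof of Proposition 2

By Eq. (6), $\delta$ and $\sigma$ are of order $\ell^2$, $\Delta$ is of order $\ell^3$, and $\eta$ is of order $\ell^5$. The symbol $\partial$ denotes the derivative with respect to any one of the $h_i$. All estimates are uniform for $h\in\mathcal B$ and bounded $\zeta$. Put

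$$
\mathcal V=\sum_jm_jz_j^2,\qquad U(\phi)=\sum_jm_jB_\sigma(\phi-\ell z_j),\qquad G(x)=3B_\delta(x)-2x,\qquad \mathcal E=G(x)+U(\phi).
$$

Then $U'=S$ and $G'=g$. We call $\mathcal E$ the energy. Since $\sum_jm_j\partial z_j=0$,

$$
\partial U=-\ell\sum_jm_j\,\partial z_j\,\big[A_\sigma(\phi-\ell z_j)-A_\sigma(\phi)\big].
$$

It follows that

$$
\begin{gathered}
\int_{\mathbb R}\partial U\,d\phi=\tfrac12\ell^2\partial\mathcal V,\qquad \|\partial U\|_{L^1}=O(\ell^2),\qquad \|\partial U\|_\infty+\|\partial S\|_{L^1}=O(\ell),\\
\|\partial S\|_\infty=O(\ell^{-1}),\qquad |\partial U|+|\partial S|=O(\ell^6|\phi|^{-3})\ \text{ for }|\phi|\ge1 .
\end{gathered}\tag{S1}
$$

#### S1.1 The limit cycle and its period

As $\ell\to0$, the pair $(g,F)$ tends to $(1,\frac83-x)$ for $x>0$, and to $(-2,1-x)$ for $x<0$. The limiting motion has two parts.

- *The bounce*, in $\phi>0$. Here $x'=-1$ and the energy is conserved. An orbit enters at $x=\mathcal E$, reaches $\phi=\mathcal E$, and leaves at $x=-\mathcal E/2$.
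- *The flight*, in $\phi<0$. In the variable $\psi=\Delta\phi$ and the time $\Delta t$, it obeys $\psi'=g$, $x'=F$. It takes time $\ln(1+\mathcal E/2)$ to reach $x=0$, and twice as long to come back to $\psi=0$.

The limiting return map and the duration of the flight are therefore

$$
\Pi(\mathcal E)=\tfrac83\big[1-(1+\mathcal E/2)^{-2}\big],\qquad \mathcal T(\mathcal E)=3\ln(1+\mathcal E/2).
$$

We have $\Pi(2)=2$, $\Pi'(2)=\frac13$, $\mathcal T(2)=3\ln2$ and $\mathcal T'(2)=\frac34$. The closed orbit reaches $\phi=2$ at the top and $\psi=-2\ln2<-1$ at the bottom.

To justify this limit, cut the nearby orbits at the lines $\phi=1$ and $\psi=-1$. This gives two *turns*, which contain the points where $x=0$, and two *passes*, on which $x$ stays away from $0$. We use $\mathcal E$ as the coordinate on the four sections.

On the turns, take $x$ as the independent variable. The equations at the top and at the bottom are

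$$
\frac{d\phi}{dx}=\frac{g-\eta S}{\Delta F-S},\qquad \frac{d\psi}{dx}=\frac{g-\eta S}{F-S/\Delta}.
$$

The denominators stay away from zero. The right sides converge boundedly for $x\ne0$, and their derivatives in $\phi$ and $\psi$, respectively, tend to zero uniformly. The sections are crossed transversally, away from $x=0$. So the transition maps converge in $C^1$ as functions of the entering energy. So do the transit times, with the bottom one multiplied by $\Delta$. By Eq. (S1), the $h$-derivatives of all these quantities at fixed entering energy are $O(\ell^6)$.

On the passes, take $\phi$ as the independent variable. Eq. (5) gives

$$
\frac{d\mathcal E}{d\phi}=\Delta F(x)+\eta\,\frac{S(\Delta F-S)}{g-\eta S}. \tag{S2}
$$

Here $F'=-1+O(\ell^4)$ and $g=g_\pm+O(\ell^4)$, with $g_+=1$ on the upward pass and $g_-=-2$ on the downward pass. A pass has length $O(1/\Delta)$, and $\int S\,d\phi=O(1)$ along it. By Gronwall's inequality, these transition maps and the times multiplied by $\Delta$ also converge in $C^1$.

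The return map thus converges in $C^1$ to a map conjugate to $\Pi$. For small $\ell$ it has an attracting hyperbolic fixed point, which gives the cycle.

We now find the dependence on $h$. Differentiating Eq. (S2) and using $g\,\partial x=\partial\mathcal E-\partial U$, we get

$$
\frac{d\,\partial\mathcal E}{d\phi}=-\frac\Delta{g_\pm}(1+o(1))\,(\partial\mathcal E-\partial U)+O(\eta|\partial S|).
$$

By Eq. (S1), the last term has integral $O(\ell^6)$. The forcing by $\partial U$ has total size $O(\ell^5)$, and all but $o(\ell^5)$ of it lies in $|\phi|\le1$. Across that interval the homogeneous equation changes its solutions by a factor $1+o(1)$.

Hence, up to $o(\ell^5)$, each pass adds $\Delta\ell^2\partial\mathcal V/(2|g_\pm|)$ to $\partial\mathcal E$ at the bounce. The two contributions sum to $\frac34\Delta\ell^2\partial\mathcal V$. On the cycle, the energy leaving the bounce therefore has derivative

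$$
\frac{3/4}{1-1/3}\,\Delta\ell^2\partial\mathcal V+o(\ell^5)=\tfrac98\Delta\ell^2\partial\mathcal V+o(\ell^5),
$$

and $\partial\mathcal E=O(\ell^5)$ along both passes.

The durations of the passes are $\int d\phi/|g-\eta S|$. Their $h$-derivatives are $O(\ell^6)$, since $g'=O(\ell^4)$ there. The duration of the top turn has derivative $O(\ell^5)$. So only the bottom turn contributes to $\partial(\Delta T)$ at order $\ell^5$, and

$$
\partial(\Delta T)=\mathcal T'(2)\cdot\tfrac98\Delta\ell^2\partial\mathcal V+o(\ell^5).
$$

Integrate over $\mathcal B$ and use $\Delta T\to3\ln2$. We obtain a constant $T_\ell$ such that

$$
\frac T{T_\ell}=1+\frac{9\Delta\ell^2}{32\ln2}\,\mathcal V+o(\ell^5)=1+\ell^5\,\frac\Gamma2\sum_iw_iz_i^2+o(\ell^5)\quad\text{in }C^1(\mathcal B). \tag{S3}
$$

#### S1.2 The averaged slope of the sigmoid

Put $P(\zeta)=\int_0^TK_\sigma(\phi(t)-\ell\zeta)\,dt$. We claim that there are constants $P_\ell\to\frac32$ such that

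$$
P(\zeta)=P_\ell+\Big[K_\sigma*\big(\tfrac34\eta S+\tfrac38\delta^2U\big)\Big](\ell\zeta)-\tfrac3{32}\sigma^2\ell\zeta+o(\ell^5), \tag{S4}
$$

where the $h$-derivative of the remainder, at fixed $\zeta$, is also $o(\ell^5)$.

**The region $|\phi|\le1$.** The time that the cycle spends per unit of $\phi$ is

$$
\varrho(\phi)=\frac1{g(x_+)-\eta S}+\frac1{|g(x_-)|+\eta S},
$$

where $G(x_\pm)=\mathcal E_\pm-U$ on the two passes. Away from $x=0$ we have $|g(x)|=|g_\pm|-3\delta^2/(4x^2)+O(\delta^4)$. Regard $1/|g|$ as a function of the value $G$. On each branch it equals $1/|g_\pm|+\delta^2\gamma_\pm(G)$, where $\gamma_\pm(G)\to3/(4G^2)$ in $C^2([\frac12,3])$. In particular, $\gamma_\pm'(2)\to-\frac3{16}$.

In this region $\mathcal E_\pm$ differs by $O(\ell^3)$ from a constant that tends to $2$, and $\partial\mathcal E_\pm=O(\ell^5)$. Expanding in $U$ and in $\eta S$ gives

$$
\varrho=\varrho_\ell+\tfrac34\eta S+\tfrac38\delta^2U+\mathcal R,
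$$

where $\varrho_\ell\to\frac32$ is a constant and, for some fixed $C$,

$$
|\mathcal R|\le\ell^4U\,(o(1)+CU)+C\ell^7,\qquad |\partial\mathcal R|\le\ell^5(o(1)+CU).
$$

Since $0\le U\le|\phi|+C\ell$, we have $\int_{-1}^1K_\sigma(\phi-\ell\zeta)\,U^k\,d\phi=O(\ell^k)$ for $k=1,2$. So $\mathcal R$ contributes $o(\ell^5)$ to both $P$ and $\partial P$. Extending the integral of $\frac34\eta S+\frac38\delta^2U$ against the kernel from $[-1,1]$ to $\mathbb R$ changes it, and its $h$-derivative, by $O(\ell^8)$.

**The region $|\phi|>1$.** The kernel has integral one. So what remains of $P$ is $\varrho_\ell+Z(\ell\zeta)$, where

$$
Z(y)=\int_{|\phi(t)|>1}K_\sigma(\phi(t)-y)\,dt-\varrho_\ell\int_{|\phi|>1}K_\sigma(\phi-y)\,d\phi .
$$

In the limit, the cycle spends time $\frac32$ per unit of $\phi$ on $(-\infty,2)$, and no time above $2$. The bottom turn contributes only $O(\Delta^2)$ to $\sigma^{-2}Z$. By dominated convergence,

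$$
\sigma^{-2}Z(y)\ \to\ -\frac32\int_2^\infty\frac{d\phi}{2(\phi-y)^3}=-\frac3{8(2-y)^2}\quad\text{in }C^1\big([-\tfrac12,\tfrac12]\big).
$$

The estimates of Sec. S1.1 also give $\partial Z=O(\sigma^2\ell^5)$. Hence $Z(\ell\zeta)$ equals a constant minus $\frac3{32}\sigma^2\ell\zeta$, up to a remainder of the required kind. This proves Eq. (S4).

#### S1.3 Conclusion

Set $a_{II}=(1+a_0\ell^5)T_\ell/P_\ell$, and define

$$
\Theta_\ell(t)=(K_1*A)(\ell t/\sigma),\qquad \Psi_\ell(t)=\int_{-\infty}^t\Theta_\ell .
$$

Then $0\le\Theta_\ell\le1$ and $\Theta_\ell(0)=\frac12$. Since $\sigma/\ell\to0$, we have $\Theta_\ell\to\Theta$ uniformly away from $0$, and $\Psi_\ell(t)\to t_+$ uniformly.

We have $R_\ell=(a_{II}P-T)/(\ell^5T_\ell)$. Eqs. (6), (S3) and (S4) give

$$
R_\ell(\zeta)=a_0+\sum_iw_i\Theta_\ell(\zeta-z_i)+\sum_iw_i\Psi_\ell(\zeta-z_i)-(W+1)\zeta-\frac\Gamma2\sum_iw_iz_i^2+o(1),
$$

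where the $h$-derivative of the remainder is also $o(1)$.

Each difference $z_j-z_i$ is either identically zero or bounded away from zero on $\mathcal B$. Therefore $R_\ell(z_j)\to R(z_j)$. For the same reason, the integrals of the first sum over the gaps, which are combinations of the functions $\Psi_\ell(z_j-z_i)$, converge in $C^1(\mathcal B)$. The integrals of the second sum converge in $C^1(\mathcal B)$ because their $h$-derivatives are combinations of those same functions. The other terms are immediate. ∎

### S2 Proof of Proposition 4

The notation in this section is independent of that in Sec. S1.

#### S2.1 A family of amplitude equations

We first show that, for some $r$, $\mu\in\mathbb R^r$ and real matrix $M$, a positive multiple of the system

$$
\dot{\mathcal I}_m=\mathcal I_m\Big(\mu_m+\sum_lM_{ml}\mathcal I_l+\mathcal I_m^2\Big),\qquad m=1,\dots,r, \tag{S5}
$$

realizes $X$ in a small ball around $(1,\dots,1)$.

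Embed $\mathcal M$ in a Euclidean ball, and let $\pi$ be the nearest-point projection. For large $k$, any smooth field equal to $X(\pi(q))-k(q-\pi(q))$ near $\mathcal M$ realizes $X$.

Let $\gamma(t)=\frac12(1-\sqrt{1-4t})$, so that $t-\gamma+\gamma^2=0$. All derivatives of $\gamma$ of positive order are nonzero at $0$. For a linear form $\lambda$, finite differences in $t$ show that each power $\lambda^j$, $j\ge1$, is a $C^1$ limit of linear combinations of the functions $\gamma(t\lambda)$ with $t$ small. These powers and the constants span the polynomials. By openness, $X$ is therefore realized by a field of the form

$$
c_0+\sum_jc_j\,\gamma(\lambda_j(q)),
$$

with constant vectors $c_j$ and linear forms satisfying $|\lambda_j|\le\frac18$ on the ball.

Consider the system

$$
\dot q=c_0+\sum_jc_js_j,\qquad \dot s_j=\nu\big(\lambda_j(q)-s_j+s_j^2\big).
$$

The substitution $s_j=\gamma(\lambda_j(q))+\nu^{-1/2}v_j$ puts it in the form of Lemma 1, with $L=\operatorname{diag}(2\gamma(\lambda_j)-1)$. So it realizes $X$ for large $\nu$. Add a small nonzero multiple of $q_i^2$ to each $\dot q_i$, and rescale each coordinate. We obtain a system

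$$
\dot u_m=\alpha_m(u)+u_m^2,\qquad \alpha_m\text{ affine},
$$

which realizes $X$. For small $\varsigma>0$, so does $\dot u_m=(1+\varsigma u_m)(\alpha_m(u)+u_m^2)$. In the variables $\mathcal I_m=1+\varsigma u_m$, this is $1/\varsigma$ times a system of the form (S5).

#### S2.2 Interpolation by Hurwitz polynomials

**Lemma S1.** *Let $\xi_1,\dots,\xi_J$ be distinct positive numbers. There is a real Hurwitz polynomial of degree $6J+1$ with any prescribed positive value at $0$ and any prescribed nonzero complex values at $i\xi_1,\dots,i\xi_J$.*

*Proof.* Consider

$$
C\,t^{-3}(s+t^3)\prod_j\big(s^2+\xi_j^2+t(\alpha_j+\beta_js/\xi_j)\big)^3 .
$$

Its values at $0$ and at $i\xi_j$ extend smoothly to $t=0$, where they equal

$$
C\prod_l\xi_l^6\qquad\text{and}\qquad C\,i\xi_j(\alpha_j+i\beta_j)^3\prod_{l\ne j}(\xi_l^2-\xi_j^2)^3 .
$$

Every nonzero complex number has a cube root with positive imaginary part. So at $t=0$ the interpolation equations have a nondegenerate solution with $C>0$ and all $\beta_j>0$. By the implicit function theorem it persists for small $t>0$, and then all the factors are Hurwitz. ∎

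#### S2.3 The normal form

Fix rationally independent $\omega_1,\dots,\omega_r>0$ and a large number $\beta$. Let the $\xi_j$ be the positive numbers of the form $k\cdot\omega$, with $k\in\mathbb Z^r$ and $\sum|k_m|\le3$. By Lemma S1 there is a polynomial $Q_0$, equal to $\prod_m(s^2+\omega_m^2)$ times a Hurwitz polynomial, such that for all $m\ne l$

$$
Q_0(0)=1,\quad Q_0'(i\omega_m)=i,\quad Q_0(2i\omega_m)=-\tfrac12,\quad Q_0(i\omega_m\pm i\omega_l)=-2,\quad Q_0(3i\omega_m)=\frac{48}{i\beta},
$$

and $Q_0=1$ at the remaining points $i\xi_j$. Let $n$ be its degree.

Let $Q$ be a real polynomial of degree $n$ close to $Q_0$, and let $\lambda_m$ be its root near $i\omega_m$. For $a\in\mathbb C^r$ put $\mathcal I_m=|a_m|^2$. We seek a vector field

$$
\mathcal L:\quad\dot a_m=a_m\big(\lambda_m+P_m^{(1)}(\mathcal I)+P^{(2)}_m(\mathcal I)\big),
$$

with $P_m^{(j)}$ homogeneous of degree $j$, and a real polynomial $Y=Y_1+\dots+Y_5$, with $Y_j$ homogeneous of degree $j$ and $Y_1=\sum_m(a_m+\bar a_m)$. They should satisfy

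$$
Q(\mathcal L)Y=Y^2+O(|a|^6), \tag{S6}
$$

where $\mathcal L$ acts as a derivation.

Eq. (S6) is solved degree by degree. Say that the monomial $a^p\bar a^{p'}$ has frequency $\xi=(p-p')\cdot\omega$. If $\xi$ is not one of the $\pm\omega_m$, its coefficient in $Y$ is found by dividing by a number close to $Q_0(i\xi)\ne0$. If $\xi=\omega_m$ and the monomial is nonlinear, we omit it and its conjugate from $Y$. We find instead a coefficient of $P_m^{(1)}$ or $P_m^{(2)}$, by dividing by a number close to $Q_0'(i\omega_m)\ne0$. All the coefficients depend smoothly on $Q$.

**Cubic terms.** Suppose that $\lambda_m=i\omega_m$ for all $m$. The terms of frequency $\omega_m$ in $2Y_1Y_2$ give

$$
Q'(i\omega_m)P_m^{(1)}=\Big(\frac4{Q(0)}+\frac2{Q(2i\omega_m)}\Big)\mathcal I_m+4\sum_{l\ne m}\Big(\frac1{Q(0)}+\frac1{Q(i\omega_m+i\omega_l)}+\frac1{Q(i\omega_m-i\omega_l)}\Big)\mathcal I_l .\tag{S7}
$$

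This vanishes for $Q=Q_0$.

**Quintic terms.** For $Q=Q_0$, it follows that $i\,a_mP_m^{(2)}$ is the part of $2Y_1Y_4+2Y_2Y_3$ with frequency $\omega_m$. It involves only the values of $Q_0$ prescribed above.

The parameter $\beta$ enters only through the terms

$$
y_{3,l}=\frac{2a_l^3}{Q_0(2i\omega_l)\,Q_0(3i\omega_l)}=-\frac{i\beta}{12}\,a_l^3
$$

of $Y_3$ and their conjugates. With two more linear factors, only $y_{3,m}$ can produce the frequency $\omega_m$, and both factors must be $\bar a_m$. Now $Y_2$ contains $-2\bar a_m^2$ and $Y_4$ contains $-4\bar a_my_{3,m}$. The total contribution is therefore

$$
-12\,\bar a_m^2\,y_{3,m}=i\beta\,a_m\mathcal I_m^2 .
$$

Thus $P_m^{(2)}$ equals $\beta\mathcal I_m^2$ plus a polynomial that does not depend on $\beta$.

**Unfolding.** By Hermite interpolation, choose real polynomials $Q_1,Q_2$ of degree at most $4J<n$ such that, for $m\ne l$,

$$
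\begin{gathered}
Q_1(0)=Q_1(i\omega_m)=Q_1'(i\omega_m)=0,\qquad Q_1(2i\omega_m)=-\tfrac{i\beta}8M_{mm},\\
Q_1(i\omega_m\pm i\omega_l)=-\tfrac{i\beta}2(M_{ml}\pm M_{lm}),\qquad Q_2(i\omega_m)=-i\beta\mu_m .
\end{gathered}
$$

These conditions are compatible with complex conjugation. Take $Q=Q_0+\rho^2Q_1+\rho^4Q_2$ with $\rho$ small. Apply Eq. (S7) to $Q_0+\rho^2Q_1$, and use the smooth dependence on $Q$. This gives

$$
\lambda_m=i\omega_m+\rho^4\beta\mu_m+O(\rho^6),\qquad P^{(1)}_m=\rho^2\beta\sum_lM_{ml}\mathcal I_l+O(\rho^4).
$$

**Rescaling.** Near the origin introduce coordinates $(a,v)$ by

$$
(y,y',\dots,y^{(n-1)})=(Y,\mathcal LY,\dots,\mathcal L^{n-1}Y)(a)+v,
$$

where $v$ lies in the spectral subspace of the remaining roots of $Q$. By Eq. (S6), the equation $Q(d/dt)y=y^2$ becomes $\dot a=\mathcal La$, $\dot v=L_\rho v$, up to smooth remainders $O(|a|^6+|a||v|+|v|^2)$. Here $L_\rho$ tends to a Hurwitz matrix $L$ as $\rho\to0$.

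Put $a_m=\rho\sqrt{\mathcal I_m}\,e^{2\pi i\vartheta_m}$, so that $\mathcal I$ now denotes the rescaled squared amplitudes. Replace $v$ by $\rho^{-5}v$, and use the time $t/\nu$, where $\nu=1/(2\beta\rho^4)$. We obtain

$$
\begin{aligned}
\dot{\mathcal I}_m&=\mathcal I_m\Big(\mu_m+\sum_lM_{ml}\mathcal I_l+\mathcal I_m^2\Big)+O(1/\beta)+o(1),\\
\dot\vartheta&=\nu\omega/2\pi+O(1/\beta)+o(1),\qquad \dot v=\nu\big(Lv+o(1)\big).
\end{aligned}
$$

The errors are measured in $C^1$. The constants in $O(1/\beta)$ do not depend on $\beta$ or $\rho$, and $o(1)$ refers to $\rho\to0$ with $\beta$ fixed.

Multiply the field by the positive constant found in Sec. S2.1. Choose $\beta$ large and then $\rho$ small. By Lemma 1 the resulting system realizes $X$. Finally, rescaling $y$ makes $Q$ monic. ∎
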